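# Support Before Frequency in Long Sequences: Sharp Noise Thresholds for Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller et al. (2026) showed that, as the noise level $\sigma$ tends to zero, a one-token reverse edit of uniform diffusion factors into a power of $\sigma$, set by the distance to the data support, and a coefficient, set by the data frequencies. Their remainder depends on the string, the distribution and the sequence length $H$. We determine the noise levels at which this expansion is accurate. Suppose the data factorize over a graph of degree $r$, with arbitrary hard constraints. On a random edit of a noisy sample, the expected relative error is $O(r^2\sigma+r\sigma/\kappa)$, where $\kappa$ measures how rare a valid token can be. Edits that change the distance to the support contribute only $O(r^2\sigma)$, whatever the frequencies. Both bounds are free of the length and the vocabulary size, and both are sharp up to universal constants. Accuracy on all edits of a noisy sample at once has threshold $\sigma=e^{-\Theta(\sqrt{\log H})}$, and accuracy on all strings has threshold $e^{-\Theta(H)}$. As a consequence, thresholding coarse scores projects a sequence with $H^{1-o(1)}$ corrupted tokens exactly onto the support.

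## 1 Introduction

Discrete diffusion models (Austin et al., 2021) generate text by undoing token-wise corruption. Müller, Gonon, Shen, Hsieh and He (2026) proposed that these models learn which strings are valid before they learn how likely each valid string is.

Their main theorem concerns a distribution $p$ on $[K]^H$ with support $D$. Let $d$ be the Hamming distance and $\operatorname{proj}_D(x)$ the set of strings of $D$ nearest to $x$. For a one-token edit $x\to x'$, put $\Delta d=d(x',D)-d(x,D)$. They prove that the normalized reverse rate, or score, of uniform diffusion satisfies

$$
S(x,x')=\Big(\frac{\sigma}{K}\Big)^{\Delta d}\;
\frac{p(\operatorname{proj}_D(x'))}{p(\operatorname{proj}_D(x))}\;\big(1+O(\sigma)\big)
\tag{$\star$}
$$

as $\sigma\to0$, with $p$, $H$, $K$ and $x$ fixed.

**Central question.** The proof of $(\star)$ expands the noisy probabilities of $x$ and $x'$ separately, keeping only the nearest strings. Those strings can carry a fraction $e^{-\Theta(\sigma H)}$ of the probability, already when $p$ is uniform on $[K]^H$. So that argument needs $\sigma\ll1/H$, and at such noise levels a typical sample has no corrupted token.

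> *How small must $\sigma$ be for $(\star)$ to describe the denoising of a long sequence?*

**Noise thresholds.** The answer depends on which edits must be described. Let $p$ factorize over a graph of maximum degree $r\ge1$, and let every nonzero one-token conditional probability be at least $\kappa/K$. Every distribution has such parameters, since the complete graph is allowed. For an $n$-gram model, $r\le 2(n-1)$ at every length.

| Where $(\star)$ is required to hold | Threshold for $\sigma$ |
|---|---|
| A random edit of a noisy sample, counted only if $\Delta d\neq0$ | $\Theta(1/r^2)$ |
| A random edit of a noisy sample | $\Theta\big(1/(r^2+r/\kappa)\big)$ |
| All edits of a noisy sample | $\exp(-\Theta(\sqrt{\log H}))$ |
| All edits of all strings | $\exp(-\Theta(H))$ |

Each threshold is a worst case over $p$. In the last two rows the local parameters of $p$ are fixed, and the lower bounds use three tokens and $r=2$.

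**Contributions.** First, Theorem 1 proves $(\star)$ on typical edits at noise levels independent of $H$ and $K$. Theorem 2 gives an explicit remainder for every string and contains the theorem of Müller et al. as a special case. Theorem 3 controls many edits simultaneously. All three rest on an exact formula for the ratio of the score to its leading term (Lemma 4).

Second, Corollary 1 extends support recovery from one fixed string to the exact projection of a whole noisy sequence.

Third, Propositions 1 and 2 give matching lower bounds. Above the last two thresholds the hierarchy can be inverted, so that an edit *away* from the support has a score of order $1/\sigma$.

**Relation to prior work.** The closest result is Theorem 2.1 of Müller et al. (2026), a discrete counterpart of the rate separation of Li et al. (2025). Later statistical work relates estimation rates to sparsity or effective support size (Blunda et al., 2026; Yoon and Chakraborty, 2026) or to Markov structure (Kumar and Deb, 2026). Locality of the posterior at low noise is known for sparse-graph codes (Kudekar and Macris, 2009), and local denoisers exist for weakly corrupted Gibbs distributions (Zhang and Gopalakrishnan, 2025). To our knowledge, these works do not compare the score with the nearest-string term in $(\star)$.

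Our proofs borrow three classical ideas. Exchanging two configurations on a cluster of disagreements goes back to van den Berg (1993). Counting connected sets that are at least half corrupted is standard in minimum-weight decoding (Kovalev and Pryadko, 2013; Gottesman, 2014). Replacing a posterior sample by the clean sample inside an expectation is the Nishimori identity (Nishimori, 2001). The step specific to this paper is to exchange a posterior sample for $x$ with a *nearest string* to $x'$. This cancels the exponentially small factors that obstruct the termwise expansion.

## 2 Small-Noise Expansion at Any Length

### 2.1 Recap of Uniform Diffusion

**General setup.** Let $K\ge2$ and $X_0\sim p$. At step $t$, each token is independently resampled uniformly from $[K]$ with probability $\beta_t$. The cumulative noise is $\sigma_t=1-\prod_{s\le t}(1-\beta_s)$. Fix $t$, write $\sigma=\sigma_t\in(0,1)$ and $X=X_t$, and let $q$ be the law of $X$. Then

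$$
q(x)\propto Z(x):=\sum_{z\in D}p(z)\lambda^{d(x,z)},
\qquad \lambda:=\frac{\sigma}{K-(K-1)\sigma}.
$$

We will use $\sigma/K\le\lambda\le\sigma$ and $K\lambda\le\sigma/(1-\sigma)$.

Let $x'=x^{h\to y}$ be $x$ with its $h$-th token replaced by $y$. Define the score, the frequency coefficient and the leading term by

$$
S(x,x')=\frac{q(x')}{q(x)},\qquad
R(x,x')=\frac{p(\operatorname{proj}_D(x'))}{p(\operatorname{proj}_D(x))},\qquad
L(x,x')=\lambda^{\Delta d}R(x,x').
$$

We measure relative error with the metric $\operatorname{gap}(a,b)=1-\min\{a/b,b/a\}$ on $(0,\infty)$, and set

$$
\operatorname{err}(x,x')=\operatorname{gap}\big(S(x,x'),L(x,x')\big).
$$

This quantity is symmetric in $x$ and $x'$, and it vanishes when $x=x'$.

**From scores to reverse kernels.** Let $q^h_{t-1|t}(y\mid x)=\mathbb P(X_{t-1}^h=y\mid X_t=x)$. Any bound on $\operatorname{err}$ transfers to this kernel without a continuous-time limit.

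**Lemma 1 (Finite steps).** *If $y\ne x^h$ and $\beta_t,\sigma_{t-1}>0$, then*

$$
\operatorname{gap}\Big(\frac{q^h_{t-1|t}(y\mid x)}{\beta_t/K},\;\Big(\frac\sigma K\Big)^{\Delta d}R(x,x')\Big)
\le \operatorname{err}(x,x')+\sigma+\frac{\beta_t}{\sigma}.
$$

**Absorbing diffusion.** Under masking, a reachable string $x$ with $k$ masks has probability exactly $\sigma^k(1-\sigma)^{H-k}p(\operatorname{proj}_D(x))$ (see Ou et al., 2024). There is no remainder to control, so we treat only uniform diffusion.

### 2.2 Main Results

**Assumption 1 (Dependency graph).** There is a graph $G$ on $[H]$ of maximum degree at most $r$, with $r\ge1$ an integer, such that $p(z)=\prod_Q\psi_Q(z^Q)$. The product runs over cliques of $G$. The factors are nonnegative and may vanish.

This assumption is in force throughout. It imposes no decay of correlations, and $D$ need not be connected under local edits. Two further parameters describe the frequencies:

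- $\kappa\in(0,1]$ is such that $p(y\mid z^{-h})$ is either $0$ or at least $\kappa/K$, for all $z\in D$, $h$ and $y$.
- $B\ge1$ is such that $p(z)\le B^{d(z,w)}p(w)$ for all $z,w\in D$.

If $p$ is uniform on $D$, then $\kappa=B=1$. For a Markov chain whose nonzero initial and transition probabilities are at least $b$, one can take $r=2$, $\kappa=b^2$ and $B=b^{-2}$. This covers the random-walk language in the experiments of Müller et al.

**Typical edits.** Our first result involves neither the length nor the vocabulary size.

**Theorem 1 (Length-free rate separation).** *Fix $h\in[H]$ and $\sigma\in(0,1)$. Let $X\sim q$, let $Y$ be an independent uniform token, and put $X'=X^{h\to Y}$. Then*

$$
\mathbb E\big[\operatorname{err}(X,X')\,\mathbf 1\{\Delta d\ne0\}\big]\le131\,r^2\sigma,
\tag{1}
$$

$$
\mathbb E\big[\operatorname{err}(X,X')\big]\le131\,r^2\sigma+48\,\frac{r\sigma}{\kappa}.
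\tag{2}
$$

This law on edits is the one generated by the reverse process. In continuous time, the reverse probability flux from $x'$ to $x$ is proportional to $q(x')S(x',x)=q(x)$. Hence a reverse jump at position $h$ has the law of $X'\to X$, conditioned on $Y\ne X^h$. That event has probability at least $1/2$. In particular, the theorem covers the support-improving jumps, with the weight that the sampler gives them.

Bound (1) makes no assumption on the frequencies. With the complete graph it gives $131H^2\sigma$ for *every* distribution, however small its nonzero probabilities are.

**Every string.** For $U\subseteq[H]$, let $d_U$ be the Hamming distance restricted to $U$. Connectivity always refers to $G$. Define the *local defect*

$$
m_h(x)=\min_{z\in D}\ \max_{U\ni h\text{ connected}}\big(8\,d_U(x,z)-|U|\big)_+ .
$$

The defect is small when the errors of $x$ are not concentrated near $h$, even if their total number is proportional to $H$. Put $\Lambda=erKB$, where $e$ is Euler's number.

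**Theorem 2 (Explicit remainder).** *For every $x$, every $x'=x^{h\to y}$ and every $\sigma\in(0,1)$, with $m=m_h(x)$,*

$$
\operatorname{err}(x,x')\le2\sigma\Lambda^{m+10},
\qquad
\Lambda^{-(m+8)}\le R(x,x')\le\Lambda^{m+8}.
$$

We always have $m_h(x)\le7d(x,D)\le7H$. So Theorem 2 and Lemma 1 imply $(\star)$, as well as its finite-step version with $\beta_t=O(\sigma^2)$. They also give the sufficient condition in the last row of the table.

**Many edits at once.** Say that $x$ is *between $X$ and $D$* if $d(X,x)+d(x,D)=d(X,D)$. This includes $x=X$.

**Theorem 3 (Simultaneous rate separation).** *Let $\emptyset\ne J\subseteq[H]$, $\eta\in(0,1/2)$ and $\delta\in(0,1)$. Put $\Gamma=72\eta^{-1}\log\Lambda$, and suppose*

$$
\log\frac1\sigma\ \ge\ \max\Big\{\Gamma,\ \sqrt{\Gamma\log(4|J|/\delta)}\Big\}.
\tag{3}
$$

*Let $X$ be obtained by corrupting any string $X_0\in D$ at noise level $\sigma$. With probability at least $1-\delta$, every $x$ between $X$ and $D$ and every edit $x'=x^{h\to y}$ with $h\in J$ satisfy*

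$$
\operatorname{err}(x,x')\le\sigma^{1-\eta},
\qquad
\sigma^{\eta}\le\frac{S(x,x')}{\lambda^{\Delta d}}\le\sigma^{-\eta}.
$$

For one position, condition (3) does not involve $H$. For $J=[H]$ it has the form $\sigma\le\exp(-C\sqrt{\log H})$, where $C$ depends on $\Lambda$, $\eta$ and $\delta$. The proofs of these results are in Appendix A.

### 2.3 Implication: Projecting a Whole Sequence with Coarse Scores

Müller et al. introduced a threshold sampler. Given learned scores $\widehat S$, it repeatedly applies an edit whose score exceeds a threshold, and it stops when none is left. Their Corollary 2.1 identifies the improving edits at a fixed string as $\sigma\to0$. We can now control the entire run on a long noisy sequence.

**Corollary 1 (Exact projection).** *Assume (3) with $J=[H]$, and let $X$ be as in Theorem 3. Suppose that, on all one-token edits,*

$$
\max\{\widehat S/S,\ S/\widehat S\}<\sigma^{-1/2+\eta}.
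$$

*With probability at least $1-\delta$, the sampler with threshold $\sigma^{-1/2}$, started at $X$, stops after exactly $d(X,D)$ edits at a string of $\operatorname{proj}_D(X)$. This holds for every rule for choosing among the edits above the threshold.*

*Proof.* Work on the event of Theorem 3, and let $x$ be between $X$ and $D$. If $\Delta d=-1$, then $S\ge\sigma^\eta/\lambda\ge\sigma^{\eta-1}$, so $\widehat S>\sigma^{-1/2}$. Otherwise $S\le\sigma^{-\eta}$, so $\widehat S<\sigma^{-1/2}$. Thus the edits above the threshold are exactly the improving ones.

An improving edit exists if and only if $x\notin D$. By the triangle inequality, it leads to another string between $X$ and $D$. Induction finishes the proof. ∎

For fixed $\Lambda$, $\eta$ and $\delta$, the largest admissible $\sigma$ corrupts $H^{1-o(1)}$ tokens on average. The clean string may be drawn with arbitrarily wrong frequencies on $D$.

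## 3 Sharpness

### 3.1 Typical Edits

**Proposition 1.** *There is a universal $c>0$ with the following property. Let $r\ge1$, $K\ge2$, $H\ge r+1$ and $\kappa,\sigma\in(0,1/2]$. Then some $p$ with parameters $r,\kappa$ and some position $h$ satisfy*

$$
\mathbb E[\operatorname{err}(X,X')]\ge c\min\{1,\ r^2\sigma+r\sigma/\kappa\}.
$$

*If $r\ge100$ and $\sigma\le10^{-4}$, then some $p$ that is uniform on its support makes the left side of (1) at least $c\min\{1,r^2\sigma\}$.*

*Proof.* We give two examples, each on a clique of at most $r+1$ positions. The other positions carry independent uniform tokens, which affect neither $S$ nor $L$.

*Rare valid tokens.* Let $N=\min\{r+1,\lfloor1/(2\sigma)\rfloor\}$, so that $\min\{r\sigma,1/4\}\le N\sigma\le1/2$. Let $V\subset[K]^N$ consist of the strings whose sum is $0$ modulo $K$, and take

$$
p=\kappa\operatorname{Unif}([K]^N)+(1-\kappa)\operatorname{Unif}(V).
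$$

Resampling at least one token turns $\operatorname{Unif}(V)$ into $\operatorname{Unif}([K]^N)$. Hence $q$ has the same form as $p$, with $\kappa$ replaced by $\kappa'=1-(1-\kappa)(1-\sigma)^N$. Here $\kappa'-\kappa\ge N\sigma/4$ and $1-\kappa'\ge1/4$.

For $x\in V$, $h\le N$ and $y\ne x^h$,

$$
\frac LS=\frac{\kappa}{\kappa'}\cdot\frac{\kappa'+(1-\kappa')K}{\kappa+(1-\kappa)K}\le\frac\kappa{\kappa'}.
$$

So $\operatorname{err}\ge\frac12\min\{1,N\sigma/(4\kappa)\}$ on these edits. They have probability at least $1/8$, which gives $\mathbb E[\operatorname{err}]\ge\frac1{128}\min\{1,r\sigma/\kappa\}$.

*Many two-token repairs.* Suppose $r\ge100$ and $\sigma\le10^{-4}$. Put $n=\min\{r,\lfloor\sigma^{-1/2}\rfloor\}\ge100$ and $u=n^2\sigma$, so that $\min\{r^2\sigma,1/4\}\le u\le1$. Let $h=n+1$, let $\varphi(a)\in\{0,1\}$ be the parity of $a$, and let $p$ be uniform on

$$
D=\{z:\ \varphi(z^1)+\dots+\varphi(z^n)+2\varphi(z^h)\equiv0\pmod 4\}.
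$$

Take $x\in D$ and $\varphi(y)\ne\varphi(x^h)$. The sum for $x'$ is $2$ modulo $4$, so a one-token repair must act at $h$. Therefore $\Delta d=1$ and $L=\lambda K'$, where $K'\le\lceil K/2\rceil$ counts the tokens with the parity of $x^h$.

Flipping two equal parities among the first $n$ positions also repairs $x'$. There are at least $n(n-2)/4\ge n^2/5$ such pairs, and each gives at least $\lfloor K/2\rfloor^2\ge KK'/6$ strings. Hence

$$
|D|\,Z(x')\ge\lambda K'\Big(1+\frac u{30}\Big),
\qquad
|D|\,Z(x)\le(1+(K-1)\lambda)^{n+1}\le(1-\sigma)^{-(n+1)}.
$$

Since $(n+1)\sigma\le0.0101u$, we get $S/L\ge1+u/50$, and so $\operatorname{err}\ge u/51$. These edits have probability at least $\frac12\cdot\frac13$. This proves the second claim.

For the first claim, use the better of the two examples. If $r<100$ or $\sigma>10^{-4}$, the first example suffices, because then $\min\{1,r^2\sigma\}\le10^4\min\{1,r\sigma/\kappa\}$. ∎

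### 3.2 Inversion of the Hierarchy

**Proposition 2.** *Let $N\ge11$ be odd and $H\ge N$. There is a distribution with $K=3$, $r=2$ and $\kappa=B=1$ for which the following holds whenever $3\cdot2^{-N/6}\le\sigma<1$. With probability at least $1-\exp(-\lfloor H/N\rfloor2^{-N^2/6})$, the sample $X\sim q$ has an edit with*

$$
\Delta d=+1,\qquad L=\lambda,\qquad S\ge\frac1{4\lambda}.
$$

*Proof.* Take $\lfloor H/N\rfloor$ independent blocks, each uniform on $\{1\}^N\cup\{2,3\}^N$, and pad with independent uniform tokens. Within a block, adjacent tokens must be both equal to $1$ or both different from $1$. So $G$ is a union of paths.

Write $N=2k+3$. Up to a common factor, a block with $j$ tokens different from $1$ contributes to $Z$ the factor

$$
Z_j=\lambda^j+(2\lambda)^{N-j}(1+\lambda)^j .
$$

For $j=k$ and $j=k+1$, the unique nearest valid block is the all-ones word. An edit from $j=k$ to $j=k+1$ therefore has $\Delta d=1$ and $L=\lambda$.

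Since $\lambda\ge\sigma/3\ge2^{-N/6}$, we have $(2\lambda)^{k+3}\ge\lambda^k$. Thus

$$
S=\frac{Z_{k+1}}{Z_k}\ge\frac{(2\lambda)^{k+2}(1+\lambda)^{k+1}}{2(2\lambda)^{k+3}(1+\lambda)^k}\ge\frac1{4\lambda}.
$$

The blocks of $X$ are independent, and each equals a prescribed word with probability at least $(\sigma/3)^N\ge2^{-N^2/6}$. Prescribing a word with $j=k$ gives the claim. ∎

If $N$ is the largest odd integer not exceeding $\sqrt{3\log_2H}$, the probability above tends to one. This matches Theorem 3 up to the constant in the exponent. If $N\in\{H-1,H\}$, an inverted edit exists down to $\sigma=e^{-\Theta(H)}$, which matches Theorem 2. For $\sigma<1/16$, the inverted edit passes the threshold of Corollary 1 even when the scores are exact.

## 4 Limitations and Future Directions

Our constants are conservative, and they do not certify the value $\sigma=0.1$ used in the experiments of Müller et al. In the last two rows of the table, the constants in the exponents remain open.

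Languages with long-range constraints can have $r$ of order $H$. Proposition 1 shows that the dependence on $r$ is unavoidable in general, but latent structure such as an automaton or a parse tree may permit better bounds.

Finally, Corollary 1 assumes a multiplicative score guarantee and starts from a corrupted valid string. We do not show that training provides such a guarantee.

## Appendix A: Deferred Proofs for Section 2

### A.1 Proof of Lemma 1

We use the standard description of the score by one-coordinate conditionals (see, e.g., Chen and Wang, 2026). Put

$$
\mu_a=\mathbb P(X_0^h=a\mid X_t^{-h}=x^{-h}),
\qquad \omega_s(a)=(1-\sigma_s)\mu_a+\sigma_s/K.
$$

Given $X_0^h$, the trajectory at $h$ is independent of $X_t^{-h}$. So $\omega_s$ is the law of $X_s^h$ given $X_t^{-h}=x^{-h}$, and

$$
S(x,x')=\frac{\omega_t(y)}{\omega_t(x^h)},
\qquad
\frac{q^h_{t-1|t}(y\mid x)}{\beta_t/K}=\frac{\omega_{t-1}(y)}{\omega_t(x^h)}.
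$$

The ratio $\omega_{t-1}(y)/\omega_t(y)$ lies between $\sigma_{t-1}/\sigma_t\ge1-\beta_t/\sigma$ and $(1-\sigma_{t-1})/(1-\sigma_t)=1/(1-\beta_t)$. Hence the normalized kernel and $S$ have gap at most $\beta_t/\sigma$. Also $\operatorname{gap}(\lambda,\sigma/K)\le\sigma$ and $|\Delta d|\le1$. The triangle inequality gives the lemma. ∎

### A.2 An Exact Formula for the Remainder

Let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$, and write $\partial h=\partial\{h\}$. Let $w[z_U]$ be the string equal to $z$ on $U$ and to $w$ elsewhere. Put $\gamma=2er$.

**Lemma 2 (Splicing).** *If $z,w\in D$ agree on $\partial U$, then $p(z[w_U])\,p(w[z_U])=p(z)p(w)$. In particular, both spliced strings lie in $D$.*

*Proof.* Every clique either misses $U$ or lies in $U\cup\partial U$. In the first case its two factors are unchanged. In the second case they are exchanged. ∎

**Lemma 3 (Counting).** *At most $(er)^n$ connected sets of size $n+1$ contain a given vertex.*

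*Proof.* This is standard. Order the neighbors of each vertex and explore the set breadth first. For each of the first $n$ vertices processed, mark those of its at most $r$ neighbors that it discovers. Exactly $n$ of $nr$ slots are marked, and the marks determine the set. Finally, $\binom{nr}{n}\le(er)^n$. ∎

Fix $h$. For $z,w\in D$, let $C=C(z,w)$ be the connected component of $h$ in $\{h\}\cup\{i:z^i\ne w^i\}$, and set

$$
\tilde z=z[w_C],\qquad\tilde w=w[z_C].
$$

Let $\pi_x(z)=p(z)\lambda^{d(x,z)}/Z(x)$ be the law of $X_0$ given $X=x$. For $x,x'$ that agree outside $h$, draw $z\sim\pi_x$ and $w\sim p(\cdot\mid\operatorname{proj}_D(x'))$ independently, and define

$$
F(x,x')=\mathbb P\big(\tilde w\notin\operatorname{proj}_D(x)\big).
$$

**Lemma 4 (Exchange identity).** *Let $x,x'$ agree outside $h$.*

*(a) If $z\in\operatorname{proj}_D(x)$ and $w\in\operatorname{proj}_D(x')$, then $\tilde w\in\operatorname{proj}_D(x)$. In particular, $F(x,x')<1$.*

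*(b) We have*

$$
\frac{S(x,x')}{L(x,x')}=\frac{1-F(x,x')}{1-F(x',x)}.
$$

*Consequently, $\operatorname{err}(x,x')\le\max\{F(x,x'),F(x',x)\}$.*

*Proof.* The strings $z,w$ agree on $\partial C$, and the exchange preserves their disagreement set. By Lemma 2, the map $(z,w)\mapsto(\tilde z,\tilde w)$ is an involution of $D\times D$ that preserves $p(z)p(w)$. Since $h\in C$ and $x=x'$ outside $h$, a coordinatewise comparison gives

$$
d(x,z)+d(x',w)=d(x',\tilde z)+d(x,\tilde w).
\tag{4}
$$

In (a), the left side of (4) equals $d(x,D)+d(x',D)$. So both terms on the right are minimal, which proves (a).

For (b), let $Z_*(x)=\lambda^{d(x,D)}p(\operatorname{proj}_D(x))$, so that $L=Z_*(x')/Z_*(x)$. By definition,

$$
Z(x)Z_*(x')\big(1-F(x,x')\big)
=\sum_{z,w\in D}p(z)p(w)\lambda^{d(x,z)+d(x',w)}\,
\mathbf 1\{w\in\operatorname{proj}_D(x'),\ \tilde w\in\operatorname{proj}_D(x)\}.
$$

Change variables by the involution and apply (4). The sum becomes the same expression with $x$ and $x'$ interchanged, namely $Z(x')Z_*(x)(1-F(x',x))$. Rearranging proves (b). ∎

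### A.3 Proof of Theorem 1

We may assume $131r^2\sigma<1$, since $\operatorname{err}\le1$. Then $\gamma^2\sigma\le1/4$ and $\sigma\le K\lambda\le2\sigma$.

For a string $x$ and $z\in D$, put $E(z)=\{i\ne h:z^i\ne x^i\}$. For $j\in\{0,1,2\}$, call $z$ *$j$-dense* if some connected $U\ni h$, of size $n+1\ge2$, satisfies

$$
2|U\cap E(z)|\ge n+j.
$$

Let $\mathcal N_j$ be the set of $j$-dense strings, and call $z$ *sparse* if $z\notin\mathcal N_0$. Taking $U=\{h,i\}$ shows that every $z\notin\mathcal N_1$, and hence every sparse $z$, agrees with $x$ on $\partial h$.

Let $\mu(z)\propto p(z)\lambda^{|E(z)|}$ be the law of $X_0$ given $X^{-h}=x^{-h}$. All these objects depend only on $x^{-h}$.

**Step 1: Dense strings are unlikely.** Take $x=X$. By the tower property,

$$
P_j:=\mathbb E\,\mu(\mathcal N_j)=\mathbb P(X_0\text{ is }j\text{-dense}).
$$

The set $E(X_0)$ contains each position independently with probability at most $\sigma$. A witness $U$ with $k$ corrupted positions has $1\le n\le2k-j$. For each $n$, Lemma 3 gives at most $\gamma^n$ choices of $U$ together with a subset of $U\setminus\{h\}$. Hence

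$$
P_j\le\sum_{k\ge\lceil(j+1)/2\rceil}\sigma^k\sum_{n=1}^{2k-j}\gamma^n
\le2\gamma^{-j}(\gamma^2\sigma)^{\lceil(j+1)/2\rceil}.
$$

That is,

$$
P_0\le2\gamma^2\sigma,\qquad P_1\le2\gamma\sigma,\qquad P_2\le2\gamma^2\sigma^2.
\tag{5}
$$

**Step 2: Nearest strings.** Put $d_*=\min_{v\in D}|E(v)|$ and $A=\{v^h:v\in D,\ |E(v)|=d_*\}$. For every token $y$,

$$
d(x^{h\to y},D)=d_*+\mathbf 1\{y\notin A\}.
\tag{6}
$$

Call $x$ *good* if some sparse $z\in D$ has $z^h=x^h$. Suppose this holds, and let $v\in D$ have $|E(v)|=d_*$. Write $C=C(z,v)$ and $n=|C|-1$.

Every position of $C\setminus\{h\}$ lies in $E(z)\cup E(v)$. If $n\ge1$, sparseness gives $|C\cap E(z)|<n/2<|C\cap E(v)|$. Then $v[z_C]\in D$ contradicts the minimality of $v$. So $C=\{h\}$, and $v$ agrees with $z$, hence with $x$, on $\partial h$.

By Assumption 1, $p(\cdot\mid v^{-h})$ depends only on $v^{\partial h}$. Changing $v^h$ does not change $E(v)$. Therefore, for good $x$,

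$$
A=\{y:\ p(y\mid x^{\partial h})>0\},\qquad x^h\in A.
\tag{7}
$$

In particular, for good $x$ we have $\Delta d\ne0$ if and only if $y\notin A$.

In the next two steps, for a pair $z,w\in D$ with $C=C(z,w)$, write $n=|C|-1$, $k_z=|C\cap E(z)|$ and $k_w=|C\cap E(w)|$. Then

$$
n\le k_z+k_w,\qquad |E(\tilde w)|=|E(w)|+k_z-k_w,\qquad\tilde w^h=z^h.
\tag{8}
$$

**Step 3: Bounding $F(x,x')$.** Put $f(x)=\pi_x(z\in\mathcal N_0\text{ or }z^h\ne x^h)$. If $x$ is not good, then $f(x)=1$. We show that $F(x,x')\le f(x)$ when $x$ is good.

Let $z$ be sparse with $z^h=x^h$, and let $w\in\operatorname{proj}_D(x')$. By (6), $|E(w)|\le d_*+1$. To get $\tilde w\in\operatorname{proj}_D(x)$, it suffices to show $|E(\tilde w)|\le d_*$.

- If $n\ge1$, then $2k_z<n\le k_z+k_w$. So $k_z-k_w\le-1$, and (8) gives the bound.
- If $n=0$, then $w=z=x$ on $\partial h$, so $w^h\in A$ by (7). If we had $|E(w)|=d_*+1$, then (6) would force both $y\notin A$ and $w^h=y$, a contradiction. So $|E(\tilde w)|=|E(w)|=d_*$.

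Together with Lemma 4, this gives, for every $x$,

$$
\operatorname{err}(x,x')\le f(x)+\mathbf 1\{x\text{ good}\}\,F(x',x).
\tag{9}
$$

By the tower property, $\mathbb Ef(X)\le P_0+\sigma$.

**Step 4: Bounding $F(x',x)$.** Let $x$ be good, $z\sim\pi_{x'}$ and $w\in\operatorname{proj}_D(x)$. Then $|E(w)|=d_*$. By (6) and (8),

$$
\tilde w\notin\operatorname{proj}_D(x')
\iff
k_z-k_w\ge\mathbf 1\{y\notin A\}+\mathbf 1\{z^h=y\}.
$$

If $k_z-k_w\ge j\ge1$, then $n\ge1$ and $2k_z\ge n+j$, so $z\in\mathcal N_j$. Writing $\mu_y=\mu(z^h=y)$, we have

$$
\pi_{x'}(z)=\frac{\mu(z)\,\lambda^{\mathbf 1\{z^h\ne y\}}}{\lambda+(1-\lambda)\mu_y},
$$

and the denominator is at least $\max\{\lambda,\mu_y\}$. Splitting according to whether $z^h=y$ gives

$$
F(x',x)\le\mu(\mathcal N_1)+\frac{\mu(\mathcal N_2,\ z^h=y)}{\lambda}\qquad(y\notin A),
\tag{10}
$$

$$
F(x',x)\le\frac{\lambda+\mu(\mathcal N_1,\ z^h=y)}{\mu_y}\qquad(y\in A).
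\tag{11}
$$

**Step 5: Averaging.** Average (10) over $Y$ and $X$, and use (9) and (5). The left side of (1) is at most

$$
\sigma+P_0+P_1+\frac{P_2}{K\lambda}\le(1+2\gamma+4\gamma^2)\sigma\le131r^2\sigma.
$$

For (2), it remains to add the contribution of $F(X',X)$ when $X$ is good and $Y\in A$. Under $\mu$, the conditional law of $z^h$ given $z^{-h}$ is the same as under $p$. Also, $z=x$ on $\partial h$ with $\mu$-probability at least $1-\mu(\mathcal N_1)$. So (7) gives

$$
\mu_y\ge\big(1-\mu(\mathcal N_1)\big)\frac\kappa K\qquad(y\in A).
$$

The event $\mu(\mathcal N_1)>1/2$ has probability at most $2P_1$, and on it we use $F\le1$. Elsewhere we use (11) with $\mu_y\ge\kappa/(2K)$. The added contribution is at most

$$
2P_1+\frac2\kappa(K\lambda+P_1)\le\frac{(8\gamma+4)\sigma}{\kappa}\le\frac{48r\sigma}{\kappa}.
$$

This proves (2). ∎

### A.4 Proof of Theorem 2

Let $z_\circ\in D$ attain the minimum in the definition of $m=m_h(x)$. Let $(x_1,x_2)$ be either ordering of $(x,x')$, and fix $v\in\operatorname{proj}_D(x_1)$.

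For $z\in D$ and $w\in\operatorname{proj}_D(x_2)$, let $U$ be the component of $h$ in

$$
\{h\}\cup\{i:\ z^i,w^i,v^i,z_\circ^i\text{ are not all equal}\}.
$$

The four strings agree on $\partial U$, so any two of them can be spliced on $U$. Also $C(z,w)\subseteq U$.

**Step 1: The size of $U$.** Put $k=d_U(x,z_\circ)+1$ and $j=d_U(x_1,z)-d_U(x_1,v)$. Splicing cannot bring a nearest string closer, so

$$
d_U(x_1,v)\le k,\qquad d_U(x_2,w)\le k,\qquad j\ge0.
$$

At each position of $U\setminus\{h\}$, at least one of the four strings differs from $x$. Hence

$$
|U|\le1+(k-1)+k+k+(k+j)=4k+j.
$$

The definition of $m$ gives $8k\le|U|+m+8$. Therefore

$$
|U|\le m+8+2j.
\tag{12}
$$

We also record that, by Lemma 3, for every integer $M\ge1$,

$$
\sum_{\substack{W\ni h\text{ connected}\\|W|\le M}}(KB)^{|W|}\le\frac1{er}\sum_{s=1}^M\Lambda^s\le\Lambda^M.
\tag{13}
$$

**Step 2: The remainder.** Suppose $j=0$. Then $v[z_U]$ lies in $\operatorname{proj}_D(x_1)$ and agrees with $z$ on $U\cup\partial U$. Using it in place of $z$ changes neither $C(z,w)$ nor $\tilde w$. So $\tilde w\in\operatorname{proj}_D(x_1)$ by Lemma 4(a). Thus only pairs with $j\ge1$ contribute to $F(x_1,x_2)$.

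Fix $w$, and group the strings $z$ by the pair $(U,z^U)$, which determines $j$. Within a group, the map $z\mapsto z[v_U]\in D$ is injective, and

$$
\pi_{x_1}(z)\le B^{|U|}\lambda^j\,\pi_{x_1}(z[v_U]).
$$

So each group has mass at most $B^{|U|}\lambda^j$. Each $U$ has at most $K^{|U|}$ groups. By (12) and (13),

$$
F(x_1,x_2)\le\sum_{j\ge1}\lambda^j\Lambda^{m+8+2j}\le2\lambda\Lambda^{m+10}
$$

when $\lambda\Lambda^2\le1/2$. Otherwise $2\lambda\Lambda^{m+10}>1$, and the final bound is trivial. Lemma 4(b) and $\lambda\le\sigma$ give the first claim.

**Step 3: The coefficient.** Take $z=v$, so that $j=0$. For each $w\in\operatorname{proj}_D(x_2)$, the set $C=C(v,w)$ has size at most $m+8$ by (12). Moreover, $\tilde w\in\operatorname{proj}_D(x_1)$ by Lemma 4(a).

The triple $(C,w^C,\tilde w)$ determines $w$, and $p(w)\le B^{|C|}p(\tilde w)$. Summing with (13) yields

$$
p(\operatorname{proj}_D(x_2))\le\Lambda^{m+8}\,p(\operatorname{proj}_D(x_1)).
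$$

The two orderings of $(x,x')$ give the two bounds on $R$. ∎

### A.5 Proof of Theorem 3

Put $\ell=\log(1/\sigma)$, $\bar m=36\log(4|J|/\delta)/\ell$ and $E=\{i:X^i\ne X_0^i\}$. Since $\gamma\le\Lambda$, condition (3) implies $\gamma^{18}\sigma\le\sigma^{1/2}\le1/2$.

**Step 1: The noise is spread out.** We claim that, with probability at least $1-\delta$,

$$
18|W\cap E|\le|W|+\bar m\quad\text{for every connected }W\text{ that meets }J.
\tag{14}
$$

A violating set with $k$ corrupted positions has $k>\bar m/18$ and size at most $18k$. By Lemma 3 and a union bound, the probability of a violation is at most

$$
|J|\sum_{k>\bar m/18}\sigma^k\sum_{s=1}^{18k}\gamma^s
\le2|J|\sum_{k>\bar m/18}\sigma^{k/2}
\le4|J|\sigma^{\bar m/36}=\delta.
$$

**Step 2: The defect stays small on the way to $D$.** Assume (14). Let $x$ be between $X$ and $D$, and take $v\in\operatorname{proj}_D(x)$. Then $v\in\operatorname{proj}_D(X)$ and $d(X,x)+d(x,v)=d(X,v)$. This forces $x^i\in\{X^i,v^i\}$ for every $i$. So $x$ differs from $X_0$ only on $E\cup V$, where $V=\{i:v^i\ne X_0^i\}$.

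Let $C$ be a component of $V$. Splicing $X_0$ into $v$ on $C$ cannot bring $v$ closer to $X$. Hence

$$
|C\setminus E|\le d_C(X,v)\le|C\cap E|,
$$

and so $|C|\le2|C\cap E|$.

Now take $h\in J$ and a connected $U\ni h$. Let $W$ be the union of $U$ with all components of $V$ that meet $U$. It is connected. With $k=|W\cap E|$, the preceding bound gives $|W\cap(E\cup V)|\le2k$. Therefore

$$
d_U(x,X_0)\le2k,\qquad|W|\le|U|+2k.
$$

By (14), $16k\le|U|+\bar m$. It follows that $8d_U(x,X_0)-|U|\le\bar m$, and so $m_h(x)\le\bar m$.

**Step 3: Conclusion.** Condition (3) gives $\bar m\log\Lambda\le\eta\ell/2$ and $11\log\Lambda\le\eta\ell/2$. Thus $2\Lambda^{\bar m+10}\le\sigma^{-\eta}$. By Theorem 2,

$$
\operatorname{err}(x,x')\le\sigma^{1-\eta}\le\tfrac12 .
$$

Hence $S/L\in[1/2,2]$, and $S/\lambda^{\Delta d}$ is within a factor $2\Lambda^{\bar m+8}\le\sigma^{-\eta}$ of $1$. ∎
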